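\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
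\newcommand{\bH}{\mathbf{H}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Convergence Rates for Inversion-Free Natural Gradient Descent on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\footnotesize
Inversion-free natural gradient descent on a Riemannian manifold preconditions each step with a running estimate of the Fisher information, which is carried from one iterate to the next by vector transport. For step sizes of order $s^{-\alpha}$ with $\alpha>2/3$, Draca, Matsubara and Tran obtained the almost-sure rate $O(\log s/s^\alpha)$ for the squared error, together with consistency of the Fisher estimate. They asked what happens for smaller $\alpha$.
We prove both statements for every $\alpha\in(1/2,1)$, and find the exact constant in the first. For isometric transports the rate holds for every $\alpha\in(0,1)$.
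We then show that transport adds a deterministic bias of order $s^{1-2\alpha}$ to the Fisher estimate, and compute it in terms of curvature. When this bias is non-zero, it dominates the sampling error for $\alpha<3/4$, and the estimate is inconsistent for $\alpha\le 1/2$.
The a priori eigenvalue bound of the earlier analysis is weakened in general, and removed for non-expansive transports. We also obtain a central limit theorem for the averaged iterate.
Two Gaussian models on spheres show that the thresholds $1/2$ and $3/4$ are attained.
\end{abstract}

\section{Introduction}

This paper concerns the minimisation of an objective $\cL$ over a parametric family $\{q_\theta:\theta\in\cM\}$, where $\cM$ is a Riemannian manifold. Likelihood and variational problems take this form whenever a parameter is a covariance matrix, an orthonormal frame, or a matrix of fixed rank. The natural gradient method \citep{amari1998} multiplies the gradient by the inverse of the Fisher information. Its inversion-free version \citep{amari2000,godichon2024} uses a running average of outer products of score vectors instead, since the inverse of this average can be updated cheaply.

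\citet{draca2026} extended the inversion-free method to manifolds by transporting the running average along the iterates $\theta^{(s)}$. They take step sizes of order $s^{-\alpha}$ with $\alpha\in(\tfrac12,1)$, and assume that the inverse of the Fisher estimate $\bH_s$ is $O(s^\beta)$ for some $\beta<\alpha-\tfrac12$. When the iterates converge to a non-degenerate minimiser $\theta^*$, their Theorem 5.6 states that
\begin{equation}\label{eq:old}
d(\theta^{(s)},\theta^*)^2=O\left(\max\left\{\frac{\log s}{s^\alpha},\frac{(\log s)^{4+\delta}}{s^{4\alpha-2}}\right\}\right)\qquad\text{a.s.}
\end{equation}
This is the Euclidean rate only if $\alpha>\tfrac23$. In that range, their Theorem 5.7 bounds the error of $\bH_s$ by $O((\log s)^{1+\delta}s^{1-3\alpha/2})$. They identify the obstacle as the holonomy of the triangles $\theta^*\to\theta^{(s)}\to\theta^{(s+1)}\to\theta^*$, and leave open both the range $\alpha\le\tfrac23$ and the analysis of averaged iterates. We know of no later improvement of these results.

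Much more is known in Euclidean space. Laws of the iterated logarithm and quadratic strong laws for stochastic approximation were proved by \citet{pelletier1998} and \citet{mokkadem2005}. Estimated preconditioners are treated by \citet{boyer2023}, \citet{godichon2024} and \citet{an2026}. On manifolds, \citet{bonnabel2013} and \citet{tripuraneni2018} analyse stochastic gradient descent and its average without preconditioning. Two recent papers study transported averages. \citet{guan2026} transport a covariance estimate along the \emph{averaged} iterates, and find that the geometric error is of lower order. \citet{das2026} bound a holonomy bias for independent vectors, each of which is transported once to a fixed point. Our setting differs in that the estimate is transported along the noisy path itself, and also determines that path.

The main contribution of this paper is to determine the exact rates for the algorithm of \citet{draca2026}, without modifying it.
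\begin{enumerate}
\item For every $\alpha\in(\tfrac12,1)$ the second term in \eqref{eq:old} can be deleted, and we compute the upper limit of $s^\alpha d(\theta^{(s)},\theta^*)^2/\log s$. For isometric transports, the bound $O(\log s/s^\alpha)$ holds for every $\alpha\in(0,1)$.
\item The Fisher estimate is consistent for every $\alpha\in(\tfrac12,1)$. Under the hypotheses of \citet{draca2026} its error is $O(s^{-\alpha/2}+s^{1-2\alpha})$, which improves their bound by a power of $s$ throughout their range. For smooth models the error equals
\[
s^{1-2\alpha}(\cD+o(1))+O\big(\sqrt{\log\log s/s}\big),
\]
where $\cD$ is an explicit operator. If $\cD\ne0$, the rate changes at $\alpha=\tfrac34$ and consistency fails for $\alpha\le\tfrac12$.
\item The a priori bound on $\bH_s^{-1}$ can be relaxed to $o(s^{2\alpha-1})$. No such bound is needed if the transport does not increase norms.
\end{enumerate}
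These results allow any smooth retraction and a larger class of transports than before.

The gain comes from cancellation between the holonomy errors, which the earlier proof sums in norm. The $s$-th triangle has sides of order $s^{-\alpha/2}$ and $s^{-\alpha}$, so the areas are summable only when $\alpha>\tfrac23$. The \emph{signed} area, however, is a martingale difference plus a drift of order $s^{-2\alpha}$. We show that the martingale part is negligible in the ordered product of transports, and evaluate the drift by a law of large numbers for the rescaled iterates. The drift is related to the area anomaly of non-reversible processes in rough path theory \citep{friz2015,deuschel2021}, although we do not use that theory.

Section \ref{sec:background} recalls the algorithm, and Section \ref{sec:analysis} states the results. Sections \ref{sec:ex1} and \ref{sec:ex2} compute the bias in two models, and Section \ref{sec:conclusion} lists what remains open. All proofs are in the Supplementary Material.

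\section{Background}\label{sec:background}

\subsection{Geometric preliminaries}

We follow the terminology of \citet{absil2008}. Let $\cM$ be a smooth finite-dimensional Riemannian manifold with distance $d(\cdot,\cdot)$. We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm, and ${}^*$ for the adjoint. Thus $uv^*$ is the map $w\mapsto\langle v,w\rangle u$. Parallel transport along the minimising geodesic from $x$ to $y$ is $\Gamma_{x,y}$. The sign of the curvature tensor $R$ is such that $R(u,v)=uv^*-vu^*$ on the unit sphere.

A \emph{retraction} is a smooth map $\cR:T\cM\to\cM$ with $\cR_x(0)=x$ and $D\cR_x(0)=\Id$. A \emph{transport} is a family of linear maps $\cT_{x,y}:T_x\cM\to T_y\cM$ with $\cT_{x,x}=\Id$.

\subsection{Inversion-free Riemannian natural gradient}

Let $\ell_y(\theta)=\log q_\theta(y)$. The Fisher information operator and the gradient of the objective are
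\[
I_F(\theta)=\E_{Y\sim q_\theta}\big[\nabla\ell_Y(\theta)\nabla\ell_Y(\theta)^*\big],\qquad \nabla\cL(\theta)=\E_{Y\sim P_\theta}[g(Y;\theta)],
\]
where $P_\theta$ is a distribution from which we can sample. Start from $\theta^{(-1)}=\theta^{(0)}$ and $H_0=\epsilon\,\Id$ with $\epsilon>0$. At step $s\ge0$, draw $\bar y_{s+1}\sim q_{\theta^{(s)}}$ and $y_{s+1,1},\dots,y_{s+1,B}\sim P_{\theta^{(s)}}$, independently given the past. Set
\[
\phi_{s+1}=\nabla\ell_{\bar y_{s+1}}(\theta^{(s)}),\qquad \widehat{\nabla\cL}(\theta^{(s)})=\frac1B\sum_{i=1}^Bg(y_{s+1,i};\theta^{(s)}).
\]
Algorithm 1 of \citet{draca2026} is then equivalent to
\begin{align}
H_{s+1}&=\cT^{-1}_{\theta^{(s)},\theta^{(s-1)}}\,H_s\,\cT^{-*}_{\theta^{(s)},\theta^{(s-1)}}+\phi_{s+1}\phi_{s+1}^*, & \bH_{s+1}&=\frac{H_{s+1}}{s+1},\label{eq:algH}\\
\theta^{(s+1)}&=\cR_{\theta^{(s)}}(v_{s+1}), & v_{s+1}&=-\tau_{s+1}\bH_{s+1}^{-1}\widehat{\nabla\cL}(\theta^{(s)}).\label{eq:algtheta}
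\end{align}
An implementation stores $H_s^{-1}$ and updates it by the Sherman--Morrison formula.

\section{Convergence Analysis}\label{sec:analysis}

Fix a point $\theta^*\in\cM$. The next three assumptions are in force throughout the paper.

\begin{assumption}\label{as:step}
The step sizes are $\tau_s=c_\alpha(c'_\alpha+s)^{-\alpha}$, with $c_\alpha,c_\alpha'>0$ and $\alpha\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as:transport}
The transports appearing in \eqref{eq:algH} are invertible. For $x,y$ near $\theta^*$, the map $\cT_{x,y}$ is smooth in $(x,y)$ and satisfies $\cT_{x,y}^*\cT_{x,y}=\Id+O(d(x,y)^2)$.
\end{assumption}

\citet{draca2026} take $\cT$ to be the differential of a second-order retraction. In normal coordinates at $x$ such a retraction is $v+O(|v|^3)$. Hence
\begin{equation}\label{eq:secondorder}
\cT_{x,y}=\Gamma_{x,y}\big(\Id+O(d(x,y)^2)\big),
\end{equation}
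and Assumption \ref{as:transport} holds. It also holds for every smooth isometric transport, and for orthogonal projection onto the tangent spaces of an embedded submanifold.

We call $\cT$ \emph{non-expansive} if $\|\cT_{x,y}\|\le1$ near $\theta^*$. Isometries and projections are non-expansive. By Rauch's comparison theorem, so is the differentiated exponential map when the sectional curvature is non-negative, as it is on the Bures--Wasserstein space \citep{takatsu2011}. This covers all three transports used in the experiments of \citet{draca2026}.

\begin{assumption}\label{as:model}
The gradient $\nabla\cL$ vanishes at $\theta^*$ and is differentiable there, and $I_F$ is continuous at $\theta^*$. The operators $\Lambda:=\nabla^2\cL(\theta^*)$ and $F:=I_F(\theta^*)$ are positive definite. For some $p>2/\alpha$, the moments $\E_{P_\theta}|g(Y;\theta)|^p$ and $\E_{q_\theta}|\nabla\ell_Y(\theta)|^4$ are bounded near $\theta^*$.
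\end{assumption}

These are local forms of the conditions in Theorem 5.6 of \citet{draca2026}, where $p=2+2\eta$. Continuity of $I_F$ is not listed in that theorem, but is a hypothesis of the eigenvalue lemma used to prove it. For exact constants and limit laws we need two more assumptions, which are invoked explicitly.

\begin{assumption}\label{as:cov}
The covariance operator of $\widehat{\nabla\cL}(\theta)$ is continuous at $\theta^*$. We denote its value there by $\Upsilon$.
\end{assumption}

\begin{assumption}\label{as:smooth}
In local coordinates, $\nabla\cL$ and $I_F$ agree with affine functions up to $O(d(\theta,\theta^*)^2)$. Under $q_\theta$, the score has a moment of order greater than four which is bounded near $\theta^*$, and the covariance of $\nabla\ell_Y(\theta)\nabla\ell_Y(\theta)^*$ is continuous at $\theta^*$.
\end{assumption}

Our rates hold on the event that the iterates converge and the preconditioner stays well conditioned. Define
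\[
\Omega_0:=\{\theta^{(s)}\to\theta^*\},\qquad \Omega^*:=\Omega_0\cap\Big\{\sup_{s\ge1}\big(\|\bH_s\|+\|\bH_s^{-1}\|\big)<\infty\Big\}.
\]
The first theorem describes when this event occurs.

\begin{theorem}\label{thm:eigen}
The following hold, with equalities of events understood up to null sets.
\begin{enumerate}
\item If $\cT$ is isometric, or if $\cT$ is non-expansive and $\alpha>\tfrac12$, then $\Omega^*=\Omega_0$.
\item If $\alpha>\tfrac12$, then $\Omega^*=\Omega_0\cap\{\|\bH_s^{-1}\|=o(s^{2\alpha-1})\}$.
\item If $\cT$ is isometric or $\alpha>\tfrac12$, then $\PP(\Omega^*)\to1$ as $(\theta^{(0)},c_\alpha)\to(\theta^*,0)$, the other parameters being fixed.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:eigen}. By part (2), the hypotheses of Theorems 5.6 and 5.7 of \citet{draca2026} imply that $\PP(\Omega^*)=1$.

The next theorem gives the rate of the iterates. Under Assumption \ref{as:cov}, define operators $A$, $\Xi$ and $\Sigma$ on $T_{\theta^*}\cM$ by
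\begin{equation}\label{eq:lyapunov}
A:=F^{-1}\Lambda,\qquad \Xi:=F^{-1}\Upsilon F^{-1},\qquad A\Sigma+\Sigma A^*=\Xi.
\end{equation}
The operator $A$ is self-adjoint and positive for the inner product $\langle\cdot,\Lambda\cdot\rangle$, so the last equation has a unique solution.

\begin{theorem}\label{thm:rate}
Almost surely on $\Omega^*$, the following hold.
\begin{enumerate}
\item For every $\alpha\in(0,1)$, we have $d(\theta^{(s)},\theta^*)^2=O(\log s/s^\alpha)$.
\item If $\alpha>\tfrac12$ and Assumption \ref{as:cov} holds, then
\[
\limsup_{s\to\infty}\frac{s^\alpha}{\log s}\,d(\theta^{(s)},\theta^*)^2=2c_\alpha(1-\alpha)\lambda_{\max}(\Sigma).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:rate}. The constant is positive unless $\Upsilon=0$, so the rate cannot be improved. It does not depend on the curvature, the retraction or the transport.

The Fisher estimate behaves differently. For small $x,u\in T_{\theta^*}\cM$, let $\theta=\exp_{\theta^*}(x)$ and $\theta'=\exp_{\theta^*}(x+u)$. Transport around the triangle $\theta^*\to\theta\to\theta'\to\theta^*$ is the operator
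\begin{equation}\label{eq:U}
U(x,u):=\cT_{\theta',\theta^*}\,\cT_{\theta',\theta}^{-1}\,\cT_{\theta,\theta^*}^{-1}.
\end{equation}
Let $\cB(x,u):=\partial_x\partial_uU(0,0)[x,u]$ be its bilinear part. With $Z\sim\cN(0,\Sigma)$, put
\begin{equation}\label{eq:KD}
K:=-\E\,\cB(Z,AZ),\qquad \cD:=\frac{c_\alpha^2}{2(1-\alpha)}\,(KF+FK^*).
\end{equation}
We measure the error of the Fisher estimate by
\[
E_s:=\cT_{\theta^{(s)},\theta^*}\,\bH_{s+1}\,\cT_{\theta^{(s)},\theta^*}^*-F.
\]
Under Assumption \ref{as:smooth}, let $F'$ be the derivative at $\theta^*$ of $\theta\mapsto\cT_{\theta,\theta^*}I_F(\theta)\cT_{\theta,\theta^*}^*$.

\begin{theorem}\label{thm:fisher}
Let $\alpha\in(\tfrac12,1)$.
\begin{enumerate}
\item Almost surely on $\Omega^*$, we have $E_s\to0$. If $I_F$ is Lipschitz at $\theta^*$, then $\|E_s\|=O(s^{-\alpha/2}+s^{1-2\alpha})$.
\item Under Assumptions \ref{as:cov} and \ref{as:smooth}, almost surely on $\Omega^*$,
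\[
E_s=s^{1-2\alpha}\big(\cD+o(1)\big)+O\left(\sqrt{\frac{\log\log s}{s}}\right).
\]
In particular, $s^{2\alpha-1}E_s\to\cD$ when $\alpha<\tfrac34$.
\item Under the same assumptions, if $\PP(\Omega^*)>0$, then in law under $\PP(\cdot\mid\Omega^*)$,
\[
\sqrt s\,E_s\longrightarrow
\begin{cases}
\mathcal Z_1-F'[\Lambda^{-1}\mathcal Z_2]+\cD,&\alpha=\tfrac34,\\
\mathcal Z_1-F'[\Lambda^{-1}\mathcal Z_2],&\alpha>\tfrac34.
\end{cases}
\]
Here $\mathcal Z_1$ and $\mathcal Z_2$ are independent centred Gaussians. The first has the covariance of $\nabla\ell_Y(\theta^*)\nabla\ell_Y(\theta^*)^*$ under $q_{\theta^*}$, and the second has covariance $\Upsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:fisher}. \citet{draca2026} define the error with $\Gamma$ in place of $\cT$. In their setting, \eqref{eq:secondorder} and Theorem \ref{thm:rate} show that the two definitions differ by $O(\log s/s^\alpha)$. Every part of Theorem \ref{thm:fisher} therefore holds for their definition too.

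The restriction $\alpha>\tfrac12$ cannot be removed.

\begin{theorem}\label{thm:inconsistent}
Let $\alpha\in(0,\tfrac12]$ and let Assumption \ref{as:cov} hold. If $\cD\ne0$, then
\[
\PP\big(\theta^{(s)}\to\theta^*\text{ and }E_s\to0\big)=0.
\]
\end{theorem}

The proof is in Appendix \ref{app:inconsistent}. For the usual transports, $K$ is determined by the curvature.

\begin{proposition}\label{prop:curvature}
Let Assumption \ref{as:cov} and \eqref{eq:secondorder} hold. Write $\Gamma_{\theta^*,y}^{-1}\cT_{\theta^*,y}=\Id+Q(w,w)+O(|w|^3)$ for $y=\exp_{\theta^*}(w)$, with $Q$ symmetric and bilinear. Then
\[
K=\tfrac12\,\E\,R(Z,AZ)-\E\,Q(X,X),\qquad Z\sim\cN(0,\Sigma),\quad X\sim\cN(0,\Xi).
\]
For parallel transport, $Q=0$. For the differentiated exponential map, $Q(w,w)=-\frac16R(\cdot,w)w$ and
\[
\tr(F^{-1}\cD)=\frac{c_\alpha^2}{6(1-\alpha)}\,\E\,\mathrm{Ric}(X,X).
\]
\end{proposition}

The proof is in Appendix \ref{app:curvature}. With the differentiated exponential map, the bias is therefore non-zero for \emph{every} model with $\Upsilon\ne0$, as soon as the Ricci curvature at $\theta^*$ is definite.

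\begin{remark}
Suppose that $\cT_{y,z}\cT_{x,y}=\cT_{x,z}$ near $\theta^*$. An example is the transport that preserves coordinates in a local orthonormal frame. Then $U\equiv\Id$, and \eqref{eq:unrolled} and \eqref{eq:hatF} below give the centred Gaussian limit of Theorem \ref{thm:fisher}(3) for all $\alpha>\tfrac12$.
\end{remark}

Finally, consider the streaming average of \citet{tripuraneni2018}. It is defined through the local inverse of the retraction by
\[
\bar\theta^{(0)}=\theta^{(0)},\qquad \bar\theta^{(s)}=\cR_{\bar\theta^{(s-1)}}\Big(\tfrac1{s+1}\cR^{-1}_{\bar\theta^{(s-1)}}(\theta^{(s)})\Big).
\]
Let $\bar\Omega\subseteq\Omega^*$ be the event on which this average is well defined and tends to $\theta^*$. The bias in the preconditioner does not affect its limit law.

\begin{corollary}\label{cor:average}
Let $\alpha\in(\tfrac12,1)$, and let Assumptions \ref{as:cov} and \ref{as:smooth} hold. Then $\PP(\bar\Omega)\to1$ as $(\theta^{(0)},c_\alpha)\to(\theta^*,0)$. Whenever $\PP(\bar\Omega)>0$, in law under $\PP(\cdot\mid\bar\Omega)$,
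\[
\sqrt s\,\exp_{\theta^*}^{-1}(\bar\theta^{(s)})\longrightarrow\cN(0,\Lambda^{-1}\Upsilon\Lambda^{-1}).
\]
\end{corollary}

The proof is in Appendix \ref{app:average}.

\section{Example: A Well-Specified Model on the Sphere}\label{sec:ex1}

This example shows that the bias occurs even when the model is correct and its Fisher information is constant.

\paragraph{Model \& Objective:} Let $\cM$ be the unit sphere in $\mathbb R^{d+1}$ with $d\ge2$, and let $q_\theta=\cN(\theta,I_{d+1})$. We minimise the expected negative log-likelihood of data drawn from $q_{\theta^*}$, so $g(y;\theta)=-\nabla\ell_y(\theta)$. Up to a constant, $\cL(\theta)=-\langle\theta^*,\theta\rangle$. Hence $I_F\equiv\Id$, $\Lambda=\Id$ and $\Upsilon=\Id/B$.

\paragraph{Retraction \& Transport:} We use the exponential map and its differential, which is non-expansive. Consecutive iterates are almost surely not antipodal, so the algorithm is well defined. All five assumptions hold.

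\paragraph{Results:} We have $A=\Id$, $\Xi=\Id/B$ and $\Sigma=\Id/(2B)$. Proposition \ref{prop:curvature} gives $K=\frac16\E[|X|^2\Id-XX^*]=\frac{d-1}{6B}\Id$. Almost surely on the event $\theta^{(s)}\to\theta^*$,
\begin{align*}
\limsup_{s\to\infty}\frac{s^\alpha}{\log s}\,d(\theta^{(s)},\theta^*)^2&=\frac{c_\alpha(1-\alpha)}{B}, &&\tfrac12<\alpha<1,\\
\lim_{s\to\infty}s^{2\alpha-1}E_s&=\frac{c_\alpha^2(d-1)}{6B(1-\alpha)}\,\Id, &&\tfrac12<\alpha<\tfrac34.
\end{align*}
By Theorem \ref{thm:eigen}(3), this event has probability close to one for suitable $\theta^{(0)}$ and $c_\alpha$.

\section{Example: Parallel Transport under Misspecification}\label{sec:ex2}

Exact parallel transport does not remove the bias.

\paragraph{Model \& Objective:} Let $\cM$ be the unit sphere in $\mathbb R^3$, and let $q_\theta=\cN(D\theta,I_3)$ with $D=\diag(1,\sqrt2,1)$. The data are Gaussian with mean $(0,0,2)$ and unit variances. Their first two coordinates have correlation $\varrho$, where $0<|\varrho|<1$, and the third is independent of them. We take $g(y;\theta)=-\nabla\ell_y(\theta)$ and $B=1$. Up to a constant, $\cL(\theta)=\frac12\theta_2^2-2\theta_3$, which is minimised at $\theta^*=(0,0,1)$. There,
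\[
F=\diag(1,2),\qquad \Lambda=\diag(2,3),\qquad \Upsilon=\begin{pmatrix}1&\sqrt2\varrho\\ \sqrt2\varrho&2\end{pmatrix}.
\]

\paragraph{Retraction \& Transport:} We take $\cR=\exp$ and $\cT=\Gamma$. Again all five assumptions hold.

\paragraph{Results:} Here $A=\diag(2,\tfrac32)$, and \eqref{eq:lyapunov} gives $\Sigma_{12}=\sqrt2\varrho/7$. By Proposition \ref{prop:curvature}, $K=\frac12(\Sigma A^*-A\Sigma)$, so
\[
KF+FK^*=-\frac{\sqrt2\varrho}{28}\begin{pmatrix}0&1\\1&0\end{pmatrix}\ne0.
\]
For each $\alpha\in(0,1)$, the event $\theta^{(s)}\to\theta^*$ has probability close to one for suitable $\theta^{(0)}$ and $c_\alpha$. On this event, the squared error of the iterates is $O(\log s/s^\alpha)$. The Fisher error does not tend to zero if $\alpha\le\frac12$. It has exact order $s^{1-2\alpha}$ if $\frac12<\alpha<\frac34$, and has a Gaussian limit at scale $s^{-1/2}$ if $\alpha\ge\frac34$.

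\section{Conclusion}\label{sec:conclusion}

We have shown that the iterates of inversion-free Riemannian natural gradient descent converge at the Euclidean rate, with the Euclidean constant, for all $\alpha\in(\frac12,1)$. The geometry appears in the Fisher estimate instead, through a bias of order $s^{1-2\alpha}$. If that estimate is itself of interest, for instance to compute standard errors, one should take $\alpha>\frac34$ or use a path-independent transport.

Our results are local and asymptotic, and three questions remain. When $\cD=0$, we show only that the transport error is $o(s^{1-2\alpha})$. When $\alpha\le\frac12$, we prove inconsistency but do not describe the limiting behaviour of $\bH_s$. Lastly, we do not know whether the growth condition in Theorem \ref{thm:eigen}(2) can be dropped for transports that expand norms.

\newpage
\appendix
\section*{Supplementary Material}

Appendix \ref{app:tools} collects probabilistic tools, and Appendix \ref{app:local} writes the algorithm in the tangent space at $\theta^*$. Appendices \ref{app:eigen} and \ref{app:rate} treat the eigenvalues and the iterates. Appendix \ref{app:holonomy} contains the expansion of the accumulated transport, which is the main step. The remaining appendices complete the proofs. No theorem of \citet{draca2026} is used.

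Throughout, we write
\[
\gamma_k:=\tau_{k+1},\qquad h_k:=\sqrt{\gamma_k\log(k+2)}.
\]
We often use that $1/k=o(\gamma_k)$. The positive constants $c$ and $C$ may change from line to line. In almost-sure statements they may be random, as may the constants in $O(\cdot)$.

\section{Helpful Results}\label{app:tools}

In this appendix, $\E_k$ is conditional expectation given the $k$-th $\sigma$-field of a filtration, and all spaces are finite-dimensional. Martingale differences need only have finite conditional moments, since the integrable case extends to this one by stopping.

\begin{lemma}\label{lem:mart}
Let $(d_{k+1})$ be martingale differences. Put $M_n=\sum_{k<n}d_{k+1}$ and $\langle M\rangle_n=\sum_{k<n}\E_k|d_{k+1}|^2$.
\begin{enumerate}
\item For $q\in[1,2]$, $M_n$ converges a.s.\ on $\{\sum\E_k|d_{k+1}|^q<\infty\}$, and $M_n=o(n)$ a.s.\ on $\{\sum k^{-q}\E_k|d_{k+1}|^q<\infty\}$. For every $b>\frac12$, $M_n=O(1+\langle M\rangle_n^b)$ a.s.
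\item Suppose that $\E_k|d_{k+1}|^q$ is bounded by a constant, for some $q>2$. Then $M_n=O(\sqrt{n\log\log n})$ a.s. Suppose also that $\E_k[d_{k+1}d_{k+1}^*]$ tends to a deterministic limit $\Xi_0$ on an event $\Omega'$ of positive probability. Then $M_n/\sqrt n\to\cN(0,\Xi_0)$ in law under $\PP(\cdot\mid\Omega')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is Chow's theorem \citep[Theorem 2.17]{hall1980} combined with Kronecker's lemma. The bound in (2) follows from the martingale law of the iterated logarithm \citep{stout1970}. To apply it, truncate at $k^a$ with $1/q<a<\frac12$, and add independent signs so that the bracket has order $n$.

For the limit law we use a \emph{replacement argument}. By Egorov's theorem there are deterministic $\delta_k\to0$ such that $\|\E_k[d_{k+1}d_{k+1}^*]-\Xi_0\|\le\delta_k$ for all $k$, on $\Omega'$ minus a set of arbitrarily small probability. Whenever this inequality fails, replace $d_{k+1}$ by a new independent, bounded, centred vector with covariance $\Xi_0$. The modified sequence always satisfies the inequality, and agrees with the original one on $\Omega'$ outside the small set. The martingale central limit theorem applies to it, and the convergence is stable \citep[Theorem 3.2 and Corollary 3.1]{hall1980}. As the limiting covariance is deterministic, the limit law is unchanged by conditioning on $\Omega'$.
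\end{proof}

\begin{lemma}\label{lem:seq}
\begin{enumerate}
\item Suppose that $\sum_{k\le n}a_k=(a+o(1))n$. Then
\[
\sum_{k\le n}k^{-b}a_k=\frac{a+o(1)}{1-b}\,n^{1-b}\quad(b<1),\qquad \sum_{k\ge n}k^{-b}a_k=\frac{a+o(1)}{b-1}\,n^{1-b}\quad(b>1).
\]
If only $\sum_{k\le n}a_k=O(n)$, then both sums are $O(n^{1-b})$.
\item Let $f_k>0$ satisfy $f_k/f_{k+1}=1+O(1/k)$. If $w_{k+1}\le(1-c\gamma_k)w_k+\gamma_kf_k$ for all large $k$, then $\limsup w_k/f_k\le1/c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is summation by parts. For (2), let $0<c'<c$ and $C'>1$. The sequence $a_k=\max(w_k,0)/f_k$ eventually satisfies $a_{k+1}-C'/c'\le(1-c'\gamma_k)(a_k-C'/c')$. Since $\sum\gamma_k=\infty$, we get $\limsup a_k\le C'/c'$.
\end{proof}

The next lemma is a form of the law of the iterated logarithm for linear stochastic approximation \citep{pelletier1998,mokkadem2005}. We include a proof because we need it on an arbitrary event and for possibly singular noise.

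\begin{lemma}\label{lem:lil}
Let $A$ be a deterministic diagonalisable operator with positive eigenvalues, and let $(\xi_{k+1})$ be martingale differences. Define $y_0=0$ and $y_{k+1}=(\Id-\gamma_kA)y_k+\gamma_k\xi_{k+1}$. Let $p>2/\alpha$.
\begin{enumerate}
\item Almost surely on $\{\sup_k\E_k|\xi_{k+1}|^p<\infty\}$, we have $y_n=O(h_n)$.
\item Let $\Xi$ be deterministic and $A\Sigma+\Sigma A^*=\Xi$. On the part of that event where $\E_k[\xi_{k+1}\xi_{k+1}^*]\to\Xi$, we have $\limsup|y_n|^2/h_n^2=2(1-\alpha)\lambda_{\max}(\Sigma)$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reduction.} In a norm for which $A$ is self-adjoint, $\|\Id-\gamma_kA\|\le1-c\gamma_k$ for large $k$. By Lemma \ref{lem:seq}(2), changing $\xi_{k+1}$ by $o(h_k)$ changes $y_n$ by $o(h_n)$.

Fix an integer $L$ and $a\in(1/p,\alpha/2)$. If $\E_k|\xi_{k+1}|^p\le L$, truncate $\xi_{k+1}$ at norm $(k+1)^a$ and recentre it. Otherwise replace it by zero. On $\{\sup_k\E_k|\xi_{k+1}|^p\le L\}$, the Borel--Cantelli lemma shows that the change is eventually $O(k^{-a(p-1)})$. This is $o(h_k)$, because $a(p-1)>1-a>\alpha/2$. The conditional covariance changes by $o(1)$.

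We may therefore assume that $|\xi_{k+1}|\le C(k+1)^a$ and $\E_k|\xi_{k+1}|^2\le C$, with $C$ deterministic. For (2), the replacement argument allows us to assume also that $\|\E_k[\xi_{k+1}\xi_{k+1}^*]-\Xi\|\le\delta_k$, with deterministic $\delta_k\to0$.

\emph{Exponential moments.} For a deterministic vector $f$ with $|f|(k+1)^a\le\eta\le1$, Taylor's formula gives
\begin{equation}\label{eq:onestepmgf}
\log\E_k e^{\langle f,\xi_{k+1}\rangle}=\tfrac12\E_k\langle f,\xi_{k+1}\rangle^2+O(\eta|f|^2),
\end{equation}
with a deterministic constant. Put $\beta_{n,k}=\prod_{k<j<n}(\Id-\gamma_jA)$ and $y_{m,n}=\sum_{m\le k<n}\gamma_k\beta_{n,k}\xi_{k+1}$. We have $\|\beta_{n,k}\|\le C\exp(-c\sum_{k<j<n}\gamma_j)$, and half of this exponent absorbs any fixed power of $n/(k+1)$. Together with Lemma \ref{lem:seq}(2), this gives
\[
\max_{k<n}\gamma_k(k+1)^a\|\beta_{n,k}\|=O(\gamma_nn^a),\qquad \sum_{k<n}\gamma_k^2\|\beta_{n,k}\|^2=O(\gamma_n).
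\]
The last sum becomes $o(\gamma_n)$ if its terms are weighted by $\delta_k$. It also becomes $o(\gamma_n)$ if it is restricted to $k<m$, where $m=m(n)$ satisfies $\sum_{m\le j<n}\gamma_j\to\infty$.

The operators $\Sigma_n=\gamma_n^{-1}\sum_{k<n}\gamma_k^2\beta_{n,k}\Xi\beta_{n,k}^*$ satisfy
\[
\Sigma_{n+1}-\Sigma=(\Id-\gamma_nA)(\Sigma_n-\Sigma)(\Id-\gamma_nA)^*+o(\gamma_n),
\]
so $\Sigma_n\to\Sigma$. Fix a unit vector $w$, and put $\sigma^2=\langle w,\Sigma w\rangle$. Apply \eqref{eq:onestepmgf} successively with $f=t\gamma_k\beta_{n,k}^*w\log n/h_n$, for which $\eta=O(h_nn^a)\to0$. For each real $t$, and $m$ as above,
\begin{equation}\label{eq:mgf}
\frac1{\log n}\log\E_m\exp\Big(t\log n\,\frac{\langle w,y_{m,n}\rangle}{h_n}\Big)\longrightarrow\frac{t^2\sigma^2}2,
\end{equation}
uniformly over the sample space. In the setting of (1), the same computation bounds the upper limit by $Ct^2$. The upper bound below then proves (1), with $\sigma$ replaced by a constant.

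\emph{Upper bound.} Let $n_j=\lceil j^b\rceil$ with $1<b<1/(1-\alpha)$. By \eqref{eq:mgf} with $m=0$, Chernoff's bound and Borel--Cantelli,
\[
\limsup_j\,\langle w,y_{n_j}\rangle/h_{n_j}\le\sigma\sqrt{2/b}.
\]
Our choice of $b$ gives $\sum_{n_j\le k<n_{j+1}}\gamma_k\to0$. By \eqref{eq:onestepmgf} and Doob's inequality, for all $t,r>0$,
\[
\PP\Big(\max_{n_j\le n\le n_{j+1}}\sum_{n_j\le k<n}\gamma_k\langle w,\xi_{k+1}\rangle>rh_{n_j}\Big)\le n_j^{-tr+o(1)}.
\]
These partial sums are therefore $o(h_{n_j})$ a.s. Summing the recursion for $y_k$ now gives $\max_{n_j\le n\le n_{j+1}}|y_n-y_{n_j}|=o(h_{n_j})$. Let $w$ range over a countable dense set of unit vectors, and let $b\uparrow1/(1-\alpha)$.

\emph{Lower bound.} Let $w$ be a leading eigenvector of $\Sigma$. We may assume that $\sigma>0$. Now take $b>1/(1-\alpha)$, so that $\sum_{n_j\le k<n_{j+1}}\gamma_k\to\infty$. By \eqref{eq:mgf} and the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dembo1998}, applied to the conditional laws, for $r>0$,
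\[
\E_{n_j}\mathbf 1\big\{\langle w,y_{n_j,n_{j+1}}\rangle>rh_{n_{j+1}}\big\}=n_{j+1}^{-r^2/(2\sigma^2)+o(1)}.
\]
These probabilities have infinite sum if $r<\sigma\sqrt{2/b}$. By the conditional Borel--Cantelli lemma, the events occur infinitely often. Moreover, $y_{n_{j+1}}-y_{n_j,n_{j+1}}=\beta_{n_{j+1},n_j-1}y_{n_j}=o(h_{n_{j+1}})$ by (1). Let $b\downarrow1/(1-\alpha)$.
\end{proof}

\section{Local Form of the Algorithm}\label{app:local}

Like \citet{tripuraneni2018} and \citet{draca2026}, we work in $T_{\theta^*}\cM$. Let $\cU$ be the closed ball of radius $r_0$ about $\theta^*$. We take $r_0$ so small that the assumptions apply on the ball of radius $2r_0$, that this ball lies in a normal neighbourhood, and that $\lambda_{\min}(I_F)\ge\lambda_{\min}(F)/2$ there. Let $\psi=\exp_{\theta^*}^{-1}$ on the larger ball. Elsewhere, let $\psi$ be a fixed vector of norm $2r_0$.

Put $x_k=\psi(\theta^{(k)})$ and $u_{k+1}=x_{k+1}-x_k$. When $\theta^{(k)}\in\cU$, put $S_k=\cT_{\theta^{(k)},\theta^*}$ and
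\begin{gather*}
G_k=S_k\bH_{k+1}S_k^*,\qquad F_k=S_kI_F(\theta^{(k)})S_k^*,\qquad J_k=D\psi(\theta^{(k)})S_k^*,\\
g_{k+1}=S_k\widehat{\nabla\cL}(\theta^{(k)}),\qquad \varphi_{k+1}=S_k\phi_{k+1}.
\end{gather*}
Otherwise, set $G_k=J_k=\Id$, and set $F_k$, $g_{k+1}$ and $\varphi_{k+1}$ to zero. Inside $\cU$ we have $|x_k|=d(\theta^{(k)},\theta^*)$, $E_k=G_k-F$ and $J_k=\Id+O(|x_k|)$.

Let $\cF_k$ be generated by the samples with index at most $k$, and let $\cG_k=\cF_k\vee\sigma(\bar y_{k+1})$. From now on, $\E_k=\E[\,\cdot\mid\cG_k]$. Note that $G_k$ is $\cG_k$-measurable. Define
\[
\varepsilon_{k+1}=g_{k+1}-\E_kg_{k+1},\qquad \xi_{k+1}=-J_kG_k^{-1}\varepsilon_{k+1},\qquad \Theta_{k+1}=\varphi_{k+1}\varphi_{k+1}^*-F_k.
\]
The first two are martingale differences for $(\cG_k)$. The pair $(\Theta_{k+1},\varepsilon_{k+1})$ is a martingale difference for $(\cF_k)$, with conditionally independent components. Since $p>2/\alpha$, Borel--Cantelli and Lemma \ref{lem:mart}(1) give, almost surely and for every $b>\frac12$,
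\begin{equation}\label{eq:lln}
\gamma_k|g_{k+1}|^2\to0,\qquad \sum_{k<n}\big(|g_{k+1}|^2-\E_k|g_{k+1}|^2\big)=o(n),\qquad \sum_{k<n}\Theta_{k+1}=O(n^b).
\end{equation}
In particular, $\sum_{k<n}(|g_{k+1}|^2+|\varphi_{k+1}|^2)=O(n)$.

\paragraph{The iterates:} If $\theta^{(k)}\in\cU$, then $v_{k+1}=-\gamma_kS_k^*G_k^{-1}g_{k+1}$. With a deterministic constant $C$,
\begin{equation}\label{eq:step}
|u_{k+1}|\le C|v_{k+1}|,\qquad |u_{k+1}+\gamma_kJ_kG_k^{-1}g_{k+1}|\le C|v_{k+1}|^2.
\end{equation}
For small $v_{k+1}$ this is Taylor's formula. For the other steps it holds because $\psi$ is bounded. Also $\E_kg_{k+1}=\Lambda x_k+o(|x_k|)$ as $x_k\to0$. Hence, on $\Omega^*$, we have $u_{k+1}=O(\gamma_k|g_{k+1}|)$ and
\begin{equation}\label{eq:u}
u_{k+1}=-\gamma_k\big(G_k^{-1}\Lambda x_k+o(|x_k|)\big)+\gamma_k\xi_{k+1}+O(\gamma_k^2|g_{k+1}|^2).
\end{equation}
The symmetric part of $G_k^{-1}\Lambda$ need not be positive, so we use the norm $|x|_\Lambda^2=\langle x,\Lambda x\rangle$. On $\Omega^*$ we have $\langle\Lambda x,G_k^{-1}\Lambda x\rangle\ge c|x|^2_\Lambda$. Thus, for all large $k$,
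\begin{equation}\label{eq:descent}
|x_{k+1}|_\Lambda^2\le(1-c\gamma_k)|x_k|_\Lambda^2+2\gamma_k\langle\Lambda x_k,\xi_{k+1}\rangle+C\gamma_k^2|g_{k+1}|^2.
\end{equation}

\paragraph{The Fisher estimate:} When $\theta^{(k)},\theta^{(k+1)}\in\cU$, let $U_k=U(x_k,u_{k+1})$ with $U$ as in \eqref{eq:U}. Then \eqref{eq:algH} becomes
\begin{equation}\label{eq:G}
(k+2)G_{k+1}=(k+1)U_kG_kU_k^*+\varphi_{k+2}\varphi_{k+2}^*.
\end{equation}
The map $U$ is smooth, and \eqref{eq:U} shows that $U(0,u)=U(x,0)=\Id$. Therefore
\begin{equation}\label{eq:Utaylor}
U(x,u)=\Id+\partial_uU(x,0)[u]+O(|x||u|^2),\qquad \partial_uU(x,0)[u]=\cB(x,u)+O(|x|^2|u|).
\end{equation}
In particular, $U_k-\Id=O(|x_k||u_{k+1}|)$.

\section{Proof of Theorem \ref{thm:eigen}}\label{app:eigen}

Write $V_k=\cT^{-1}_{\theta^{(k+1)},\theta^{(k)}}$ and $\Delta_k=d(\theta^{(k)},\theta^{(k+1)})$. When both iterates lie in $\cU$, we have $\Delta_k\le C|v_{k+1}|$ by \eqref{eq:step}, and the eigenvalues of $V_k^*V_k$ lie in $[1-e_k,1+C\Delta_k^2]$. Here $e_k=C\Delta_k^2$ in general, and we take $e_k=0$ if $\cT$ is non-expansive.

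In parts (1) and (2), $\Omega^*$ is clearly contained in the event on the right. In the next two claims we work on that event.

\subsection{Claim: $\bH_s^{-1}$ is bounded.}

Let $\lambda_k=\lambda_{\min}(H_{k+1})$. In part (2),
\[
\lambda_ke_k\le C\lambda_k\gamma_k^2\|\bH_{k+1}^{-1}\|^2|g_{k+1}|^2\le Ck^{1-2\alpha}\|\bH_{k+1}^{-1}\|\,|g_{k+1}|^2=o(|g_{k+1}|^2).
\]
In part (1), $e_k=0$. In both cases $\sum_{k\le n}\lambda_ke_k=o(n)$.

Fix a block length $L$. Iterating \eqref{eq:algH} gives
\[
H_{n+L+1}=W_{(n)}H_{n+1}W_{(n)}^*+\sum_{k=n+1}^{n+L}W_{(k)}\phi_{k+1}\phi_{k+1}^*W_{(k)}^*,\qquad W_{(k)}=V_{n+L-1}\cdots V_k.
\]
We have $\lambda_{k+1}\ge(1-e_k)\lambda_k$ and $e_k\to0$. So for large $n$,
\begin{equation}\label{eq:withinblock}
\lambda_k\ge\lambda_n/2,\qquad n\le k\le n+L.
\end{equation}
The least eigenvalue of the first term is then at least
\[
\lambda_n\prod_{k=n}^{n+L-1}(1-e_k)\ge\lambda_n-2\sum_{k=n}^{n+L-1}\lambda_ke_k.
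\]
For the second term, note that $S_{n+L}W_{(k)}S_k^{-1}\to\Id$, $S_{n+L}S_{n+L}^*\to\Id$ and $F_k\to F$ as $n\to\infty$. Put $Y_n=\|\sum_{k=n+1}^{n+L}\Theta_{k+1}\|$. Since the least eigenvalue is superadditive,
\[
\lambda_{n+L}\ge\lambda_n+L\lambda_{\min}(F)-Y_n-2\sum_{k=n}^{n+L-1}\lambda_ke_k-o\Big(1+\sum_{k=n+1}^{n+L}|\varphi_{k+1}|^2\Big).
\]
By orthogonality, $\E[Y_n^2\mid\cF_{n+1}]\le C_0L$, where $C_0$ is deterministic and independent of $L$. Lemma \ref{lem:mart}(1) gives $\limsup_NN^{-1}\sum_{j<N}Y_{jL}\le\sqrt{C_0L}$. Summing over $n=jL$, we obtain
\[
\liminf_{j\to\infty}\frac{\lambda_{jL}}{jL}\ge\lambda_{\min}(F)-\sqrt{C_0/L}.
\]
This is positive for large $L$. With \eqref{eq:withinblock}, we get $\liminf\lambda_k/k>0$.

\subsection{Claim: $\bH_s$ is bounded.}

We have $\|H_{k+2}\|\le\|V_k\|^2\|H_{k+1}\|+|\phi_{k+2}|^2$. If $\cT$ is isometric, then $\|V_k\|=1$. If $\alpha>\frac12$, the previous claim gives $\Delta_k^2=O(\gamma_k^2|g_{k+1}|^2)$, which is summable. In either case $\prod_k\max(1,\|V_k\|^2)<\infty$, so $\|H_n\|=O(n)$ by \eqref{eq:lln}. This proves parts (1) and (2).

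\subsection{Claim: $\PP(\Omega^*)\to1$.}\label{app:attraction}

All constants in this subsection are deterministic. Fix $\delta>0$, and let $r\le r_0$ be chosen below. Put $W_k=V_{k-1}\cdots V_0$. Let $\sigma$ be the first $k$ such that $|x_k|>r$ or $\max(\|W_k\|,\|W_k^{-1}\|)>2$. By \eqref{eq:algH},
\[
W_n^{-1}H_{n+1}W_n^{-*}=\epsilon\,\Id+\sum_{k\le n}W_k^{-1}\phi_{k+1}\phi_{k+1}^*W_k^{-*}.
\]
On $\{k<\sigma\}\in\cF_k$, the conditional mean of the $k$-th summand has its spectrum in a fixed compact subset of $(0,\infty)$, and its conditional second moment is bounded. Let $M_n$ be the sum of the centred summands over $k\le n$ with $k<\sigma$. Doob's inequality on dyadic blocks gives
\[
\PP\Big(\sup_{n\ge N}\frac{\|M_n\|}{n+1}>t\Big)\le\frac{C}{(N+1)t^2}.
\]
Taking $N=0$ and $t$ large bounds $G_n$ from above. Taking $t$ small and $N$ large bounds it from below for $n\ge N$, and the term $\epsilon\,\Id$ does so for $n<N$. Hence there is $\kappa$, independent of $r$, $c_\alpha$ and $\theta^{(0)}$, such that with probability at least $1-\delta$,
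\[
\kappa^{-1}\Id\preceq G_k\preceq\kappa\,\Id\qquad\text{for all }k<\sigma.
\]
Let $\sigma'$ be the smaller of $\sigma$ and the first index at which these inequalities fail. It is a stopping time for $(\cG_k)$, and $\PP(\sigma'<\sigma)\le\delta$.

Choose $r$ so small that $\langle\Lambda x_k,J_kG_k^{-1}\E_kg_{k+1}\rangle\ge c|x_k|_\Lambda^2$ for $k<\sigma'$. Since $p>2$, Taylor's formula gives
\[
|x+u|_\Lambda^p\le|x|_\Lambda^p+p|x|_\Lambda^{p-2}\langle\Lambda x,u\rangle+C\big(|x|^{p-2}|u|^2+|u|^p\big).
\]
We may assume that $\gamma_k\le1$. On $\{k<\sigma'\}$, \eqref{eq:step} and Young's inequality yield
\begin{align*}
\E_k|x_{k+1}|_\Lambda^p&\le(1-c\gamma_k)|x_k|_\Lambda^p+C\big(\gamma_k^2|x_k|^{p-2}+\gamma_k^p\big)\\
&\le(1-c\gamma_k/2)|x_k|_\Lambda^p+C\gamma_k^{1+p/2}.
\end{align*}
The last term is summable. Therefore
\[
|x_{n\wedge\sigma'}|_\Lambda^p+\frac c2\sum_{k<n\wedge\sigma'}\gamma_k|x_k|_\Lambda^p+C\sum_{k\ge n}\gamma_k^{1+p/2}
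\]
is a non-negative supermartingale. It converges, and $\sum\gamma_k=\infty$, so $x_k\to0$ a.s.\ on $\{\sigma'=\infty\}$. Thus $\{\sigma'=\infty\}\subseteq\Omega^*$ up to a null set. The initial value of the supermartingale tends to zero as $(\theta^{(0)},c_\alpha)\to(\theta^*,0)$. By the maximal inequality, so does $\PP(\sup_{k\le\sigma'}|x_k|>r)$.

It remains to consider stopping caused by $W_k$ while the iterates stay within distance $r$. This is impossible if $\cT$ is isometric. Otherwise, it requires $\sum_{k<\sigma'}|v_{k+1}|^2$ to exceed a fixed positive number. The expectation of this sum is at most $C\sum\gamma_k^2$, which tends to zero with $c_\alpha$ when $\alpha>\frac12$. We conclude that $\liminf\PP(\sigma'=\infty)\ge1-\delta$, and $\delta$ was arbitrary. \qed

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We work on $\Omega^*$. Put $\zeta_{k+1}=\sqrt{\gamma_k}\,|g_{k+1}|^2\,\mathbf 1\{\gamma_k|g_{k+1}|^2\le1\}$. By \eqref{eq:lln}, the indicator eventually equals one. Moreover, $\zeta_{k+1}\le|g_{k+1}|$ and $\E_k\zeta_{k+1}\le C\sqrt{\gamma_k}$. In particular, $\zeta_{k+1}$ has bounded conditional $p$-th moments.

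\subsection{The order of the rate}

The preconditioner need not converge, so we reduce \eqref{eq:descent} to a scalar linear recursion. Let $\rho_k=(|x_k|_\Lambda^2+\gamma_k)^{1/2}$. Since $\gamma_k$ is decreasing, \eqref{eq:descent} gives
\[
\rho_{k+1}^2-\rho_k^2\le-c\gamma_k\rho_k^2+2\gamma_k\langle\Lambda x_k,\xi_{k+1}\rangle+C\gamma_k^2(1+|g_{k+1}|^2).
\]
Now use $\rho_{k+1}\le\rho_k+(\rho_{k+1}^2-\rho_k^2)/(2\rho_k)$ and $\rho_k\ge\sqrt{\gamma_k}$. For large $k$,
\[
\rho_{k+1}\le(1-\tfrac c2\gamma_k)\rho_k+\gamma_k\frac{\langle\Lambda x_k,\xi_{k+1}\rangle}{\rho_k}+C\gamma_k(\zeta_{k+1}-\E_k\zeta_{k+1})+C'\gamma_k^{3/2}.
\]
We may take $c$ rational, so only countably many values occur. Let $y'_k$ and $y''_k$ solve the scalar recursion of Lemma \ref{lem:lil} with $A=c/2$, driven by $\langle\Lambda x_k,\xi_{k+1}\rangle/\rho_k$ and $\zeta_{k+1}-\E_k\zeta_{k+1}$ respectively. Both are $O(h_k)$ on $\Omega^*$. By Lemma \ref{lem:seq}(2), $\rho_k-y_k'-Cy''_k\le O(\sqrt{\gamma_k})$. Hence $|x_k|=O(h_k)$, which is part (1).

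\subsection{The exact constant}

Let $\alpha>\frac12$. We use that $G_k\to F$. This is proved in Appendix \ref{app:consistency} without using the present theorem. Under Assumption \ref{as:cov}, it follows that $\E_k[\xi_{k+1}\xi_{k+1}^*]\to\Xi$.

Let $y_k$ solve the recursion of Lemma \ref{lem:lil} with $A=F^{-1}\Lambda$ and noise $\xi_{k+1}$. Put $w_k=|x_k-y_k|_\Lambda$, and let $c$ be the least eigenvalue of $A$. By \eqref{eq:u} and part (1), for every $\eta>0$ and all large $k$,
\begin{align*}
w_{k+1}&\le(1-c\gamma_k)w_k+o(\gamma_kh_k)+O(\gamma_k^{3/2}\zeta_{k+1})\\
&\le(1-c\gamma_k)w_k+\eta\gamma_k(h_k+\zeta_{k+1}-\E_k\zeta_{k+1}).
\end{align*}
Let $y''_k$ solve the scalar recursion with $A=c$ and noise $\zeta_{k+1}-\E_k\zeta_{k+1}$. Applying Lemma \ref{lem:seq}(2) to $w_k-\eta y_k''$ gives
\[
\limsup w_k/h_k\le\eta\big(1/c+\limsup|y_k''|/h_k\big).
\]
The bracket is finite and does not depend on $\eta$. Hence $x_k=y_k+o(h_k)$. Part (2) follows from Lemma \ref{lem:lil}(2), since $h_k^2\sim c_\alpha k^{-\alpha}\log k$. \qed

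\section{Expansion of the Accumulated Transport}\label{app:holonomy}

Let $z_k=x_k/\sqrt{\gamma_k}$. We first prove a quadratic strong law of the kind obtained by \citet{pelletier1998} in Euclidean space. Its first part does not require the preconditioner to converge.

\begin{lemma}\label{lem:occupation}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item Almost surely on $\Omega^*$, we have $\sum_{k<n}|z_k|^2=O(n)$.
\item Under Assumption \ref{as:cov}, we have $n^{-1}\sum_{k<n}z_kz_k^*\to\Sigma$ a.s.\ on $\Omega^*\cap\{G_k\to F\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_k=|x_k|^2_\Lambda/\gamma_{k-1}^2$, $M_n=2\sum_{k<n}\langle\Lambda x_k,\xi_{k+1}\rangle/\gamma_k$ and $N_n=\sum_{k<n}|z_k|^2$. Divide \eqref{eq:descent} by $\gamma_k^2$. Since $(\gamma_{k-1}/\gamma_k)^2=1+o(\gamma_k)$, for large $k$ we have
\begin{equation}\label{eq:a}
a_{k+1}\le a_k-c|z_k|^2+M_{k+1}-M_k+C|g_{k+1}|^2.
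\end{equation}
Summing gives $cN_n\le M_n+O(n)$. On the other hand, $\langle M\rangle_n\le Cn^\alpha N_n\le C(n+N_n)^{1+\alpha}$. Lemma \ref{lem:mart}(1), with $\frac12<b<1/(1+\alpha)$, shows that $M_n=o(n+N_n)$. Hence $N_n=O(n)$ and $M_n=o(n)$. This proves (1).

Next we show that $a_n=o(n)$. Fix $\eta\in(0,1)$. By (1), for large $n$ there is $m\in[(1-\eta)n,n)$ with $|z_m|^2\le C/\eta$. Then $a_m=O(n^\alpha)=o(n)$. Summing \eqref{eq:a} from $m$ and using \eqref{eq:lln} gives $a_n\le C\eta n+o(n)$, where $C$ does not depend on $\eta$.

Now suppose that $G_k\to F$. By \eqref{eq:u} and \eqref{eq:lln}, $u_{k+1}/\gamma_k=\xi_{k+1}+o(1)$. Using \eqref{eq:u} again for the cross terms,
\begin{align*}
\frac{x_{k+1}x_{k+1}^*-x_kx_k^*}{\gamma_k^2}={}&-Az_kz_k^*-z_kz_k^*A^*+\xi_{k+1}\xi_{k+1}^*\\
&+\frac{x_k\xi_{k+1}^*+\xi_{k+1}x_k^*}{\gamma_k}+o\big(1+|z_k|^2+|g_{k+1}|^2\big).
\end{align*}
Sum this over $k<n$. After summation by parts, the left side is
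\[
O\Big(1+a_n+\sum_{1\le k<n}k^{\alpha-1}|z_k|^2\Big)=o(n).
\]
The martingale in the second line has bracket $O(n^{1+\alpha})$, so it is $o(n)$. Lemma \ref{lem:mart}(1), with $q=\min(2,p/2)$, gives $\sum_{k<n}\xi_{k+1}\xi_{k+1}^*=n\Xi+o(n)$. Thus $\bar\Sigma_n=n^{-1}\sum_{k<n}z_kz_k^*$ satisfies $A\bar\Sigma_n+\bar\Sigma_nA^*\to\Xi$. The linear map $X\mapsto AX+XA^*$ is invertible, so $\bar\Sigma_n\to\Sigma$.
\end{proof}

We now split the transport around each triangle into a martingale difference and a remainder:
\begin{equation}\label{eq:split}
U_k=\Id+\mu_{k+1}+b_k,\qquad \mu_{k+1}:=\gamma_k\,\partial_uU(x_k,0)[\xi_{k+1}].
\end{equation}
We set $\mu_{k+1}=0$ if $\theta^{(k)}\notin\cU$. On $\Omega^*$, the operator $b_k$ is defined for all large $k$, and finitely many terms play no role below. By \eqref{eq:u} and \eqref{eq:Utaylor},
\begin{equation}\label{eq:mub}
\|\mu_{k+1}\|\le C\gamma_k^{3/2}|z_k||\xi_{k+1}|,\qquad \frac{b_k}{\gamma_k^2}=-\cB(z_k,G_k^{-1}\Lambda z_k)+o\big(|z_k|^2+|g_{k+1}|^2\big).
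\end{equation}
Lemma \ref{lem:occupation}(1) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cesarobound}
\sum_{k<n}\gamma_k^{-3/2}\|\mu_{k+1}\|=O(n),\qquad \sum_{k<n}\gamma_k^{-2}\|b_k\|=O(n).
\end{equation}
Under Assumption \ref{as:cov}, Lemma \ref{lem:occupation}(2) and the bilinearity of $\cB$ give
\begin{equation}\label{eq:cesaro}
\frac1n\sum_{k<n}\gamma_k^{-2}b_k\longrightarrow K\qquad\text{a.s.\ on }\Omega^*\cap\{G_k\to F\}.
\end{equation}
These statements hold for every $\alpha\in(0,1)$.

The operators $U_k$ need not commute, and $\sum\|\mu_{k+1}\|$ may diverge. The next lemma shows that the martingale differences can nevertheless be discarded. The change of variables in its proof is a standard device in asymptotic integration \citep{harris1974}.

\begin{lemma}\label{lem:product}
Let $\alpha\in(\frac12,1)$, and put $\Pi_{n,k}=U_{n-1}\cdots U_k$ with $\Pi_{k,k}=\Id$. Almost surely on $\Omega^*$, as $k\to\infty$,
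\[
\sum_{j\ge k}\|b_j\|=O(k^{1-2\alpha}),\qquad \sup_{n\ge k}\Big\|\Pi_{n,k}-\Id-\sum_{j=k}^{n-1}b_j\Big\|=o(k^{1-2\alpha}).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:cesarobound} and Lemma \ref{lem:seq}(1). Because $\frac12<\alpha<1$, we can choose $\nu$ with
\[
\max\{2\alpha-1,\ \alpha/2\}<\nu<(3\alpha-1)/2.
\]
By \eqref{eq:mub} and Lemma \ref{lem:occupation}(1),
\[
\sum_kk^{2\nu}\E_k\|\mu_{k+1}\|^2\le C\sum_kk^{2\nu-3\alpha}|z_k|^2<\infty.
\]
Hence $\sum k^\nu\mu_{k+1}$ converges. By summation by parts, $r_k:=\sum_{j\ge k}\mu_{j+1}$ exists and is $o(k^{-\nu})$. The rest of the argument is pathwise.

Since $r_k=\mu_{k+1}+r_{k+1}$, for large $k$ we have the identity
\[
(\Id+r_{k+1})\,U_k\,(\Id+r_k)^{-1}=\Id+b_k',\qquad b'_k:=\big(b_k+r_{k+1}(\mu_{k+1}+b_k)\big)(\Id+r_k)^{-1}.
\]
Here $\|b_k'-b_k\|\le Ck^{-\nu}(\|b_k\|+\|\mu_{k+1}\|)$. By \eqref{eq:cesarobound}, Lemma \ref{lem:seq}(1) and $\nu>\alpha/2$,
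\[
\sum_{j\ge k}\|b_j'-b_j\|=O(k^{1-\nu-2\alpha}+k^{1-\nu-3\alpha/2})=o(k^{1-2\alpha}).
\]
The identity telescopes to
\[
\Pi_{n,k}=(\Id+r_n)^{-1}(\Id+b'_{n-1})\cdots(\Id+b_k')(\Id+r_k).
\]
The two outer factors are $\Id+o(k^{1-2\alpha})$, because $\nu>2\alpha-1$. The inner product differs from $\Id+\sum_{j=k}^{n-1}b_j'$ by at most $e^t-1-t$, where $t=\sum_{j\ge k}\|b_j'\|=O(k^{1-2\alpha})$. This error is $O(k^{2-4\alpha})=o(k^{1-2\alpha})$.
\end{proof}

\section{Proof of Theorem \ref{thm:fisher}}\label{app:fisher}

We work on $\Omega^*$. Let $\widehat F_n=(n+1)^{-1}\sum_{k\le n}\varphi_{k+1}\varphi_{k+1}^*$. By \eqref{eq:lln} and $F_k\to F$, we have $\widehat F_n\to F$.

\subsection{Consistency}\label{app:consistency}

Iterate \eqref{eq:G} from a large index $k_0$. The products $\Pi_{n,k_0}$ are bounded by Lemma \ref{lem:product}, so
\begin{equation}\label{eq:unrolled}
G_n-\widehat F_n=\frac1{n+1}\sum_{k_0<k\le n}\Big(\Pi_{n,k}\varphi_{k+1}\varphi_{k+1}^*\Pi_{n,k}^*-\varphi_{k+1}\varphi_{k+1}^*\Big)+O(1/n).
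\end{equation}
By the same lemma, the $k$-th summand is $O(k^{1-2\alpha}|\varphi_{k+1}|^2)$, uniformly in $n$. Lemma \ref{lem:seq}(1) gives $G_n-\widehat F_n=O(n^{1-2\alpha})$. In particular, $G_n\to F$.

If $I_F$ is Lipschitz at $\theta^*$, then $F_k-F=O(\sqrt{\gamma_k}|z_k|)$. Lemma \ref{lem:occupation}(1) gives $\sum_{k\le n}|z_k|=O(n)$, so $\sum_{k\le n}\|F_k-F\|=O(n^{1-\alpha/2})$. Together with \eqref{eq:lln} for $b=1-\alpha/2$, this yields $\widehat F_n-F=O(n^{-\alpha/2})$. Part (1) follows.

\subsection{The transport bias}

Since $G_k\to F$, we can now use \eqref{eq:cesaro}. With \eqref{eq:cesarobound} and Lemmas \ref{lem:seq}(1) and \ref{lem:product}, it gives
\[
\Pi_{n,k}=\Id+\frac{c_\alpha^2}{2\alpha-1}\big(k^{1-2\alpha}-n^{1-2\alpha}\big)K+o(k^{1-2\alpha}),
\]
uniformly in $n\ge k$. Since $\widehat F_n\to F$, Lemma \ref{lem:seq}(1) also gives
\[
\frac1{n+1}\sum_{k_0<k\le n}\big(k^{1-2\alpha}-n^{1-2\alpha}\big)\varphi_{k+1}\varphi_{k+1}^*=\frac{2\alpha-1}{2-2\alpha}\,n^{1-2\alpha}\big(F+o(1)\big).
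\]
Substitute both into \eqref{eq:unrolled}. The remaining part of the $k$-th summand is $o(k^{1-2\alpha})|\varphi_{k+1}|^2$, and $1/n=o(n^{1-2\alpha})$. We obtain
\begin{equation}\label{eq:bias}
G_n-\widehat F_n=n^{1-2\alpha}\big(\cD+o(1)\big).
\end{equation}

\subsection{The average of the iterates}

Under Assumption \ref{as:smooth}, we claim that
\begin{equation}\label{eq:sumx}
\sum_{k<n}x_k=-\Lambda^{-1}\sum_{k<n}\varepsilon_{k+1}+o(\sqrt n).
\end{equation}
We use the summation by parts of \citet{polyak1992}, in the preconditioned form found in \citet{godichon2024} and \citet{an2026}. The new point is to control the increments of $G_k$ caused by transport.

By \eqref{eq:step} and $\E_kg_{k+1}=\Lambda x_k+O(|x_k|^2)$,
\[
\gamma_k^{-1}G_ku_{k+1}=-\Lambda x_k-\varepsilon_{k+1}-(G_kJ_kG_k^{-1}-\Id)\varepsilon_{k+1}+O\big(|x_k|^2+\gamma_k|g_{k+1}|^2\big).
\]
The remainders sum to $O(n^{1-\alpha})=o(\sqrt n)$. Since $G_kJ_kG_k^{-1}-\Id=O(|x_k|)$, the third terms form a martingale with bracket $O(n^{1-\alpha})$. Their sum is also $o(\sqrt n)$. The left side sums to
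\[
O(1)+\gamma_n^{-1}G_nx_n-\sum_{k<n}\big(\gamma_{k+1}^{-1}G_{k+1}-\gamma_k^{-1}G_k\big)x_{k+1}.
\]
By \eqref{eq:G} and \eqref{eq:Utaylor},
\[
G_{k+1}-G_k=O\Big(\gamma_k|x_k||g_{k+1}|+\frac{1+|\varphi_{k+2}|^2}{k}\Big).
\]
Theorem \ref{thm:rate}(1) gives $|x_k|=O(h_k)$. The $k$-th term of the last sum is therefore
\[
O\big(h_k^2|g_{k+1}|+k^{\alpha-1}h_k(1+|\varphi_{k+2}|^2)\big).
\]
By Lemma \ref{lem:seq}(1), the left side sums to $O(n^{1-\alpha}\log n+n^{\alpha/2}\sqrt{\log n})=o(\sqrt n)$. This proves \eqref{eq:sumx}.

\subsection{The sampling error}

We have $F_k=F+F'[x_k]+O(|x_k|^2)$ and $\sum_{k\le n}|x_k|^2=O(n^{1-\alpha})$. By \eqref{eq:sumx},
\begin{equation}\label{eq:hatF}
\widehat F_n-F=\frac1{n+1}\sum_{k\le n}\big(\Theta_{k+1}-F'[\Lambda^{-1}\varepsilon_{k+1}]\big)+o(n^{-1/2}).
\end{equation}
The martingale differences $(\Theta_{k+1},\varepsilon_{k+1})$ have bounded conditional moments of some order greater than two. On $\Omega_0$, their conditional covariance given $\cF_k$ tends to the covariance of $(\mathcal Z_1,\mathcal Z_2)$. Apply Lemma \ref{lem:mart}(2) to \eqref{eq:hatF}, and add \eqref{eq:bias}. This gives parts (2) and (3). \qed

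\section{Proof of Theorem \ref{thm:inconsistent}}\label{app:inconsistent}

We work on the event that $\theta^{(k)}\to\theta^*$ and $G_k\to F$, which is contained in $\Omega^*$. By \eqref{eq:G} and \eqref{eq:split},
\begin{align*}
G_{k+1}-G_k={}&(b_kG_k+G_kb_k^*)+(\mu_{k+1}G_k+G_k\mu_{k+1}^*)\\
&+O\big(\gamma_k^2|x_k|^2|g_{k+1}|^2\big)+\frac{\Theta_{k+2}+o(1)}{k+2}.
\end{align*}
Multiply by $\gamma_k^{-2}$ and sum over $k<n$. Since $\alpha\le\frac12$, we have $\gamma_k^{-2}=O(k)$. The weights increase to infinity and $G_k-F\to0$, so summation by parts shows that the left side is $o(\gamma_n^{-2})=o(n)$.

We treat the four terms on the right in turn. The first contributes $n(KF+FK^*)+o(n)$, by \eqref{eq:cesarobound} and \eqref{eq:cesaro}. The second gives a martingale with bracket $O(\sum_{k<n}|z_k|^2/\gamma_k)=O(n^{1+\alpha})$, which is $o(n)$ by Lemma \ref{lem:mart}(1). The third contributes $o(n)$, because $x_k\to0$. The fourth contributes $o(n)$ by Lemma \ref{lem:mart}(1), because the weights $\gamma_k^{-2}/(k+2)$ are bounded.

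Hence $KF+FK^*=0$ almost surely on the event. Since this operator is deterministic and non-zero, the event is null. \qed

\section{Proof of Proposition \ref{prop:curvature}}\label{app:curvature}

Identify the tangent spaces near $\theta^*$ with $T_{\theta^*}\cM$ by parallel transport along radial geodesics. In this frame and in normal coordinates, the connection form at $x$ in direction $u$ is $\frac12R(x,u)+O(|x|^2|u|)$. This gives the classical expansion of the holonomy of a small triangle. In the notation of \eqref{eq:U},
\[
\Gamma_{\theta',\theta^*}\Gamma_{\theta,\theta'}\Gamma_{\theta^*,\theta}=\Id-\tfrac12R(x,u)+O\big((|x|+|u|)^3\big).
\]
The three transports in \eqref{eq:U} have displacements $-(x+u)$, $-u$ and $-x$, up to terms of higher order. By \eqref{eq:secondorder} and smoothness in the base point,
\[
U(x,u)=\Id-\tfrac12R(x,u)+Q(x+u,x+u)-Q(u,u)-Q(x,x)+O\big((|x|+|u|)^3\big).
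\]
Thus $\cB(x,u)=-\frac12R(x,u)+2Q(x,u)$. By \eqref{eq:lyapunov}, $\E[Z(AZ)^*+(AZ)Z^*]=\Xi$. Since $Q$ is symmetric, $2\E\,Q(Z,AZ)=\E\,Q(X,X)$. The formula for $K$ follows.

For the differentiated exponential map, the Taylor expansion of Jacobi fields gives
\[
\Gamma^{-1}_{\theta^*,y}D\exp_{\theta^*}(w)[\eta]=\eta-\tfrac16R(\eta,w)w+O(|w|^3|\eta|),
\]
which identifies $Q$. The operator $R(Z,AZ)$ is skew-adjoint, so $\tr K=\frac16\E\,\mathrm{Ric}(X,X)$. Finally, $\tr(F^{-1}(KF+FK^*))=2\tr K$. \qed

\section{Proof of Corollary \ref{cor:average}}\label{app:average}

Let $\bar x_n=\psi(\bar\theta^{(n)})$. Expand $\psi\circ\cR_{\bar\theta^{(n-1)}}$ to first order, both at $w=\cR^{-1}_{\bar\theta^{(n-1)}}(\theta^{(n)})$ and at $w/(n+1)$. When $x_n$ and $\bar x_{n-1}$ are small, this gives
\begin{equation}\label{eq:barx}
\big|(n+1)\bar x_n-n\bar x_{n-1}-x_n\big|\le C_1\big(|x_n|^2+|\bar x_{n-1}|^2\big),
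\end{equation}
where $C_1$ is deterministic.

Suppose that $\Omega^*$ occurs, and that for all large $n$ both \eqref{eq:barx} and $C_1|\bar x_{n-1}|\le\frac14$ hold. Then $t_n=(n+1)|\bar x_n|$ satisfies $t_n\le(1+\frac1{4n})t_{n-1}+O(h_n)$. Hence
\[
t_n=O\Big(n^{1/4}\sum_{1\le k\le n}k^{-1/4}h_k\Big)=O(nh_n),
\]
so that $\bar x_n=O(h_n)$.

These conditions hold on $\bar\Omega$. Summing \eqref{eq:barx} and using \eqref{eq:sumx}, we get
\[
(n+1)\bar x_n=\sum_{k\le n}x_k+O(n^{1-\alpha}\log n)=-\Lambda^{-1}\sum_{k\le n}\varepsilon_{k+1}+o(\sqrt n).
\]
The limit law follows from Lemma \ref{lem:mart}(2).

Finally, consider the event $\{\sigma'=\infty\}$ of Appendix \ref{app:attraction}, where $r$ may be taken as small as we wish. On this event $|x_n|\le r$ for all $n$. By induction, \eqref{eq:barx} shows that the average is well defined and that $|\bar x_n|\le2r$. The conditions above then hold, so $\bar x_n\to0$. Thus $\{\sigma'=\infty\}\subseteq\bar\Omega$ up to a null set, and $\PP(\bar\Omega)\to1$. \qed

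\end{document}
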